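# Tight Worst-Case Guarantees for TRADES and Divergence-Based Smooth Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

TRADES is one of the most widely used losses for training robust classifiers, but it has not been known how far its minimizers can be from the optimal robust error. We answer this question for population risk minimization over all measurable hypotheses. With $c$ classes and optimal robust error at most $r\le 1/2$, the worst-case robust error of multi-class TRADES is of order $\min\{1,r\ln(c/r)\}$ for each fixed regularization weight $\beta$. A single distribution gives the lower bound for all $\beta$ at once. When $r\ln c$ is large, TRADES can lose nearly all of its robust accuracy, however small $r$ is. For the usual Kullback–Leibler form, the leading constant as $c/r\to\infty$ lies between $\beta/2$ and $\beta/2+1$.

More generally, we determine the order of the worst-case error for every $f$-divergence penalty whose non-negative generator vanishes only at one. The error is within a constant factor of the optimum if and only if the divergence is bounded. The lower bounds need enough input dimensions: $c$ suffice for $\ell_p$ perturbations and $\log_2c$ for $\ell_\infty$. They hold for every minimizing sequence, and also for universal classes of neural networks.

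## 1 INTRODUCTION

A robust classifier must predict the correct label at an input and at all of its small perturbations. This criterion is hard to optimize, so training relies on a surrogate loss. Two designs dominate. Adversarial training (Madry et al., 2018) maximizes the cross-entropy over the perturbations. TRADES (Zhang et al., 2019) adds to the clean cross-entropy a penalty on the divergence between the clean and perturbed predictions. The second design underlies many of the strongest robust models (Gowal et al., 2020; Pang et al., 2022).

Most of the consistency theory concerns the first design. For two classes, convex supremum-based margin losses are not consistent for all distributions (Awasthi et al., 2021; Meunier et al., 2022). The consistent ones have been characterized (Frank and Niles-Weed, 2023), and surrogate risk bounds are available (Frank, 2025).

Much less is known about TRADES. The bound of Zhang et al. (2019) is for a binary variant, and it compares the robust error with the optimal *clean* error. Awasthi, Mao, Mohri and Zhong (2023) pointed out that this leaves the multi-class loss without a guarantee. They proved that the binary variant is inconsistent for linear predictors of unit norm. They also introduced *smooth adversarial losses*, which combine a clean loss with a Lipschitz penalty and were extended by Mao et al. (2023). Their counterexamples concern a very small hypothesis set and do not measure how large the failure can be. Does TRADES find a nearly optimal classifier once the hypothesis set is rich enough? If not, how much does it lose, can tuning repair it, and which penalties do better?

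We answer these questions. Let $r\le1/2$ bound the optimal robust error, let $c$ be the number of classes, and let $\beta$ be the weight of the penalty. All results concern population risks, and the lower bounds assume the dimension condition of Section 2.

- For fixed $\beta$, the worst-case robust error of TRADES is of order $\min\{1,r\ln(c/r)\}$. The lower bound holds even if $\beta$ is chosen with full knowledge of the distribution (Theorem 4). Thus, the ratio to the optimum is unbounded already for two classes on the line.
- With sufficiently many classes, there are noiseless distributions on which the best robust accuracy is 99% and TRADES reaches at most 1%, for every $\beta$ (Theorem 5). Adversarial training reaches at least 97% on the same distributions.
- For the Kullback–Leibler form, the leading constant is between $\beta/2$ and $\beta/2+1$ (Theorem 6). A much larger weight on robustness therefore makes the worst-case *robust* error larger.
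- One formula gives the order of the worst-case error for every $f$-divergence with an admissible generator (Theorem 1). A constant-factor guarantee holds exactly for the bounded divergences, and the factor is then independent of $c$.

To our knowledge, these are the first matching upper and lower bounds on the robust classification error of TRADES relative to the optimum.

Other penalties have been proposed before. Cheng et al. (2021) used general $f$-divergences. Pang et al. (2022) reported gains from replacing the Kullback–Leibler divergence with the squared Euclidean distance. They also showed that, when one metric is used for both terms and $\beta\ge1$, the two designs are within a factor $1+2\beta$ of each other. That is the closest precursor of our results for bounded penalties, but it does not cover the cross-entropy or unbounded divergences. Peng (2026) studies statistical rates for a quadratic version of TRADES in regression.

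Section 2 fixes notation and Section 3 defines the losses. Section 4 gives the general theorem, Section 5 its consequences for the choice of a loss, and Section 6 the finer analysis of TRADES.

## 2 PRELIMINARIES

The input space is $\mathbb R^d$ with a norm $\|\cdot\|$, and $B(x)$ is the closed ball of radius $\gamma>0$ around $x$. There are $c\ge2$ labels. A *hypothesis* is a Borel map $h$ from $\mathbb R^d$ to the probability vectors with positive entries, that is, a softmax output. We write $e_j$ for the point mass at label $j$.

The adversarial $0/1$ loss $\ell_\gamma(h,x,y)$ is $1$ if $h_y(x')\le\max_{j\ne y}h_j(x')$ for some $x'\in B(x)$, and $0$ otherwise. Its expectation is the robust error $\mathcal R_\gamma(h)$, whose infimum over all hypotheses is $\mathcal R^*_\gamma$. Suprema of Borel functions over balls are universally measurable, so all expectations below are defined.

For a surrogate loss $\ell$, define $\mathcal R_\ell$ and $\mathcal R_\ell^*$ in the same way, and let $\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell$. A sequence $(h_k)$ is *minimizing* if $\mathcal E_\ell(h_k)\to0$. For $r\in(0,1/2]$, the *worst-case robust error* of $\ell$ is

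$$\mathcal W_\ell(r,c)=\sup\ \limsup_k\mathcal R_\gamma(h_k),$$

where the supremum is over distributions with $\mathcal R^*_\gamma\le r$ and their minimizing sequences. A consistent loss would have $\mathcal W_\ell(r,c)=r$.

We say that a distribution *forces error* $\xi$ if **every** minimizing sequence satisfies $\liminf_k\mathcal R_\gamma(h_k)\ge\xi$. Our lower bounds are of this stronger kind, so they do not depend on how ties are broken. They use the following condition.

**Condition (S).** There are $c$ unit vectors $u_0,\dots,u_{c-1}$ with $\|2u_i-u_j\|>2$ for all $i\ne j$.

It holds for every norm when $c=2$, using opposite vectors. It holds for $\ell_p$ with $p<\infty$ when $d\ge c$, using basis vectors, and for $\ell_\infty$ when $2^d\ge c$, using sign vectors.

A hypothesis set is *universal* if it is the softmax of a set of continuous score functions that approximates every continuous score function uniformly on compact sets. ReLU networks of unbounded width are an example. All our lower bounds also hold for minimization over a universal set (Lemma 7).

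## 3 DIVERGENCE-BASED SMOOTH ADVERSARIAL LOSSES

### 3.1 Definitions

For $\beta>0$ and a discrepancy $D$ between probability vectors, let

$$\ell(h,x,y)=-\ln h_y(x)+\beta\sup_{x'\in B(x)}D\big(h(x),h(x')\big).\tag{1}$$

Multi-class TRADES appears in two forms. The *KL form*, used in practice, has $D(P,Q)=\mathrm{KL}(P,Q)=\sum_jP_j\ln(P_j/Q_j)$. The *cross-entropy form*, which is equation (3) of Awasthi et al. (2023) with $\beta=1/\lambda$, has $D(P,Q)=\mathrm{CE}(P,Q)=-\sum_jP_j\ln Q_j$.

A function $f\colon(0,\infty)\to[0,\infty)$ is *admissible* if it is convex and vanishes exactly at $1$. It generates the divergence $D_f(P,Q)=\sum_jQ_jf(P_j/Q_j)$. The KL form corresponds to $f(t)=t\ln t-t+1$. The function $f^\diamond(t)=tf(1/t)$ is also admissible, and $D_{f^\diamond}(P,Q)=D_f(Q,P)$.

We use the following standard facts (Liese and Vajda, 2006). Extended to the closed simplex by limits, $D_f$ is lower semicontinuous and jointly convex. It does not increase when the same Markov kernel is applied to both arguments (data processing).

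### 3.2 Why the Penalty Matters

Consider an example that an optimal robust classifier gives up because it lies between two class regions. Under the adversarial cross-entropy, averaging the hypothesis with any other one raises the loss of this example by at most $\ln2$. Its influence is bounded.

Under TRADES, moving mass $t$ at the clean point to a label of probability $\delta$ at the perturbed point costs about $\beta t\ln(1/\delta)$. In a confident region, $\delta$ can be as small as $r/c$. One such example then outweighs on the order of $\ln(c/r)$ ordinary examples. The results below show that this effect determines the worst case.

## 4 TIGHT GUARANTEES FOR ALL $f$-DIVERGENCES

For admissible $f$, let $g=f+f^\diamond$, which is non-increasing on $(0,1]$, and define

$$\Gamma_f(r,c)=\min\Big\{1,\ \inf_{0<\delta\le1}\big[c\delta+r\,g(\delta)\big]\Big\}.$$

**Theorem 1 (Worst-case error of $f$-divergence penalties).** *Let $f$ be admissible, let $\beta>0$, and let $\ell$ be the loss (1) with $D=D_f$. There is a constant $C$, depending only on $f$ and $\beta$, such that the following hold for all $c\ge2$.*

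*(a) For every distribution and every hypothesis $h$,*
$$\mathcal R_\gamma(h)\le C\big[\Gamma_f(\mathcal R^*_\gamma,c)+\mathcal E_\ell(h)\big].$$

*(b) Under (S), for every $r\in(0,1/2]$, some distribution with $\mathcal R_\gamma^*\le r$ forces error $\Gamma_f(r,c)/C$.*

Part (a) is proved in Appendix A and part (b) in Appendix C. The upper bound is not asymptotic and contains no minimizability gap. Table 1 lists the resulting orders.

Table 1: Worst-case robust error for fixed $\beta$, under (S).

| Penalty | $g(\delta)$ as $\delta\to0$ | Order of $\mathcal W_\ell(r,c)$ |
|---|---|---|
| Total variation, squared Hellinger, Jensen–Shannon | bounded | $r$ |
| KL (TRADES), reverse KL, symmetric KL | order $\ln(1/\delta)$ | $\min\{1,r\ln(c/r)\}$ |
| $\chi^2$, in either direction | order $1/\delta$ | $\min\{1,\sqrt{cr}\}$ |

The penalty couples the values of $h$ at different points, so we do not use conditional risks. We compare $h$ with a hypothesis moved part of the way towards an optimal classifier. Comparisons of this kind are familiar from the analysis of local search (Boykov et al., 2001) and of proportional fairness (Kelly et al., 1998).

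For the lower bound, many classes must share a single prediction at one point, which leads to an estimate in the style of Fano's inequality. This shows only that the correct label receives a small probability. With many classes, that probability could still be the largest one. A separate data-processing argument shows that the remaining mass concentrates on one wrong label.

**Corollary 2 (Constant-factor dichotomy).** *Fix an admissible $f$, $\beta>0$ and $c$, and assume (S). Then $\sup_r\mathcal W_\ell(r,c)/r<\infty$ if and only if $D_f$ is bounded. In that case the supremum is bounded independently of $c$.*

*Proof.* By joint convexity, $\sup D_f=D_f(e_i,e_j)=g(0+)$ for $i\ne j$. Moreover, $\Gamma_f(r,c)/r\le g(0+)$, and this ratio tends to $g(0+)$ as $r\to0$. Apply Theorem 1. ∎

## 5 CHOICE OF THE LOSS

Corollary 2 suggests a small change to TRADES. For a fixed $\alpha\in(0,1)$, replace $\mathrm{KL}(P,Q)$ with the skew divergence $\mathrm{KL}(P,\alpha P+(1-\alpha)Q)$ of Lee (1999). Its generator

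$$f(t)=t\ln\frac{t}{\alpha t+1-\alpha}+(1-\alpha)(1-t)$$

is admissible, and the divergence is at most $\ln(1/\alpha)$. The resulting loss therefore has a constant-factor guarantee for any number of classes. Its penalty is still differentiable in the predictions and needs no labels.

The same proof gives small explicit constants for a Lipschitz penalty. It also covers adversarial training, which we record for comparison.

**Proposition 3 (Explicit constants).** *The following hold for every distribution and every $h$.*

*(a) If $\ell$ is the loss (1) with $\beta=1$ and $D(P,Q)=\frac12\|P-Q\|_1$, then $\mathcal R_\gamma(h)\le6\mathcal R^*_\gamma+4\mathcal E_\ell(h)$.*

*(b) If $\ell(h,x,y)=\sup_{x'\in B(x)}[-\ln h_y(x')]$, then $\mathcal R_\gamma(h)\le3\mathcal R^*_\gamma+3\mathcal E_\ell(h)$.*

The proof is in Appendix A. We have not optimized these constants.

## 6 ANALYSIS OF TRADES

Theorem 1 fixes $\beta$ before the distribution, whereas in practice $\beta$ is tuned. It also omits the cross-entropy form, which is not convex in $h$. The next theorem removes both restrictions.

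**Theorem 4 (Worst-case error of TRADES).** *Let $\ell$ be TRADES in either form, and let $r\in(0,1/2]$.*

*(a) If $\mathcal R^*_\gamma\le r$, then every $h$ satisfies*
$$\mathcal R_\gamma(h)\le\frac{8}{\min\{1,\beta\}}\Big[(1+\beta)\,r\Big(1+2\ln\frac cr\Big)+\mathcal E_\ell(h)\Big].$$

*(b) Under (S), there is one distribution with $\mathcal R^*_\gamma\le r$ that forces error $k_0\min\{1,r\ln(c/r)\}$ for every $\beta>0$. Here $k_0>0$ is an absolute constant.*

Part (a) shows that TRADES is consistent on distributions with $\mathcal R^*_\gamma=0$. Hence the realizable failure that Awasthi et al. (2023) found for the binary variant on unit-norm linear predictors has no counterpart here. When $\mathcal R^*_\gamma$ is small but positive, the failure can be almost total.

**Theorem 5 (Collapse with many classes).** *For every $\eta\in(0,1)$ there is $K_\eta$ with the following property. Suppose that $r\le1/2$, that $r\ln c\ge K_\eta$, and that (S) holds. Then there is a distribution with deterministic labels and $\mathcal R^*_\gamma\le r$ that forces error $1-\eta$ for both forms of TRADES and every $\beta>0$.*

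*For the KL form with $\beta\ge\eta$, the clean error of every minimizing sequence also has lower limit at least $1-\eta$.*

The number of classes is exponential in $1/r$. By Theorem 4(a), this is necessary. In these examples one classifier has both clean and robust error at most $r$. The loss of clean accuracy thus comes from the surrogate, and not from a trade-off present in the data.

Finally, we locate the leading constant. Let $a_\beta\in(1/2,1)$ be the solution of $\beta a\ln\frac a{1-a}=1$, and let $\kappa_\beta=1/(4a_\beta-2)$. Since $\ln\frac a{1-a}\ge4a-2$ for $a\ge1/2$, we have $\kappa_\beta\ge\max\{1,\beta\}/2$.

**Theorem 6 (Leading constant).** *Let $\ell$ be the KL form with fixed $\beta>0$. As $c/r\to\infty$, subject to $r\le1/2$ and (S),*

$$(1-o(1))\min\Big\{1,\ \kappa_\beta\,r\ln\frac cr\Big\}\ \le\ \mathcal W_\ell(r,c)\ \le\ (1+o(1))\Big(\frac\beta2+1\Big)r\ln\frac cr.$$

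For the common choice $\beta=6$, the constant is between $3.45$ and $4$. The theorem also brackets the threshold for collapse. If $c\to\infty$ and $r\ln c\to K$, then $\mathcal W_\ell(r,c)\to1$ when $K\ge2/\beta$, while it stays bounded away from $1$ when $K<2/(\beta+2)$.

Theorem 4(a) is proved in Appendix A, Theorems 4(b) and 5 in Appendix D, and Theorem 6 in Appendix E.

## 7 CONCLUSION

We determined the order of the worst-case robust error of TRADES, and of all its admissible $f$-divergence variants, in terms of the optimal error and the number of classes. The logarithmic loss of TRADES comes from the unboundedness of its penalty. Tuning the weight does not remove it, and bounding the divergence does.

These are worst-case statements about population risks, and they do not predict performance on a given dataset. We have not determined the exact constant in Theorem 6 for finite $\beta$. We have also not treated the binary variant of TRADES that penalizes a product of scores.

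## A PROOFS OF THEOREM 1(a), PROPOSITION 3 AND THEOREM 4(a)

Fix a Borel classifier $\psi$. Call $(x,y)$ *good* if $\psi=y$ on all of $B(x)$, and *bad* otherwise. The infimum over $\psi$ of the probability of being bad is $\mathcal R^*_\gamma$.

Fix $h$, which we may assume has finite surrogate risk. Call $(x,y)$ *fragile* if $\ell_\gamma(h,x,y)=1$. In that case $h_y(x')\le1/2$ for some $x'\in B(x)$. Write $a=h_y(x)$ and $S=\sup_{x'\in B(x)}D(h(x),h(x'))$.

Let $U,V\ge0$ and $k>0$ be constants. Suppose that for each $\psi$ there is a hypothesis $h'$ whose loss exceeds that of $h$ by at most $U-k\,\mathbb 1_{\text{fragile}}$ on good examples, and by at most $U+V$ on bad ones. We have $\mathcal R_\ell(h')-\mathcal R_\ell(h)\ge-\mathcal E_\ell(h)$. Taking expectations and then the infimum over $\psi$ gives

$$\mathcal R_\gamma(h)\le\mathcal R^*_\gamma+\frac{U+V\mathcal R^*_\gamma+\mathcal E_\ell(h)}{k}.\tag{2}$$

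For $\delta\in(0,1]$, let $\pi^j$ be the probability vector proportional to $1$ at label $j$ and to $\delta$ at the other labels. Then $D_f(\pi^i,\pi^j)\le g(\delta)$ and $-\ln\pi^j_j\le c\delta$.

**Proof of Theorem 1(a).** Let $h'(x)=\frac12(h(x)+\pi^{\psi(x)})$. By joint convexity, the new supremum is at most $S/2$ on good examples and at most $S/2+g(\delta)/2$ on bad ones. So the loss of a bad example rises by at most $V=\ln2+\beta g(\delta)/2$. The loss of a good example falls by at least

$$\ln\frac{1+a}{2a}+\frac{\beta S}2-c\delta.\tag{3}$$

The first two terms are non-negative. Suppose that the example is fragile. If $a\le3/4$, the first term is at least $\ln(7/6)$. Otherwise, take $x'$ with $q=h_y(x')\le1/2$. Then $S\ge af^\diamond(q/a)\ge\frac34f^\diamond(2/3)$.

Thus (2) holds with $U=c\delta$ and $k=\min\{\ln\frac76,\frac{3\beta}8f^\diamond(\frac23)\}$. For each $\delta$, either $c\delta\ge1$ or $g(\delta)\ge g(1/2)>0$. Hence $\mathcal R^*_\gamma$ is at most a constant times $c\delta+\mathcal R^*_\gamma g(\delta)$. Taking the infimum over $\delta$ and using $\mathcal R_\gamma\le1$ completes the proof. ∎

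**Proof of Proposition 3.** Take $h'=\frac12(h+e_\psi)$, so that $U=0$.

In (a), $V=\ln2+\frac12$. A fragile example has $S\ge a-\frac12$, and $\ln\frac{1+a}{2a}\ge\frac{1-a}2$. So (3) with $\delta=0$ gives $k=1/4$.

In (b), $V=\ln2$. On a good example, $q=\inf_{B(x)}h_y$ becomes $(1+q)/2$, so $k=\ln\frac32$. In both cases, apply (2). ∎

**Proof of Theorem 4(a).** A fragile example has $a\le3/4$ or, by Pinsker's inequality and $\mathrm{CE}\ge\mathrm{KL}$, $S\ge1/8$. Therefore $\mathcal R_\gamma(h)\le8\mathcal R_\ell(h)/\min\{1,\beta\}$.

To bound $\mathcal R^*_\ell$, use the hypothesis $x\mapsto\pi^{\psi(x)}$ with $\delta=r/c$, and put $L=\ln(c/r)$. On good examples, the clean loss and the supremum are each at most $r+rL$. On bad examples, each is at most $r+L$. Hence $\mathcal R^*_\ell\le(1+\beta)r(1+2L)$. ∎

## B THE STAR DISTRIBUTION

Rescale so that $\gamma=1$. Let the labels be $0,\dots,n$ with $n=c-1$, and take $u_0,\dots,u_n$ from (S). Given $w,M>0$ and $\omega\in\{0,1\}$, place the following masses.

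| Point | Label | Mass |
|---|---|---|
| $u_0$ | $0$ | $w$ |
| the origin | $0$ | $\omega$ |
| $u_i$, for $1\le i\le n$ | $0$ | $1/n$ |
| $2u_i$, for $1\le i\le n$ | $i$ | $M/n$ |

Divide by the total mass $m=w+\omega+1+M$ to obtain a distribution. We call the pair $u_i,2u_i$ *arm* $i$, and write $\operatorname{avg}$ for the average over $1\le i\le n$.

By (S) and the triangle inequality, $\|u_i-u_j\|>1$ for $i\ne j$. So $B(2u_i)$ is disjoint from $B(u_j)$ and from $B(2u_j)$. The classifier that predicts $i$ on $B(2u_i)$ for $i\ge1$, and $0$ elsewhere, shows that

$$\mathcal R^*_\gamma\le(1+\omega)/m.\tag{4}$$

Associate with $h$ the vectors $O=h(u_0)$, $Z=h(0)$, $P^i=h(u_i)$ and $A^i=h(2u_i)$. Put

$$\theta_i=P^i_i,\qquad\varphi_i=P^i_0,\qquad\bar\theta=\operatorname{avg}\theta_i,\qquad\zeta=1-Z_0.$$

Define the following functions of these vectors, which may now range over the closed simplex:

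$$\begin{aligned}
F_w&=w\big[-\ln O_0+\beta D(O,Z)\big],\\
F_0&=F_w+\operatorname{avg}\big[-\ln\varphi_i+\beta\max\{D(P^i,A^i),D(P^i,Z)\}\big]\\
&\qquad+\omega\big[-\ln Z_0+\beta\max\{D(Z,O),\max_iD(Z,P^i)\}\big],\\
F&=F_0+M\operatorname{avg}\big[-\ln A^i_i+\beta D(A^i,P^i)\big].
\end{aligned}$$

The term with $\omega$ is omitted when $\omega=0$. Arm $i$ *survives* if $\theta_i=\max_jP^i_j$, and is *lost* otherwise. In a lost arm, the example $(2u_i,i)$ is fragile because $u_i\in B(2u_i)$.

**Lemma 7 (Reduction).** *Let $D=\mathrm{CE}$, or $D=D_f$ with $f$ admissible. Then $F$ attains its minimum, which equals $m\mathcal R^*_\ell$. If every minimizer of $F$ loses at least a fraction $\xi$ of the arms, the distribution forces error $\xi M/m$. Moreover, for every finitely supported distribution, the infimum of $\mathcal R_\ell$ over a universal set equals $\mathcal R_\ell^*$.*

*Proof.* Each point used in a penalty term of $F$ lies in the corresponding ball, so $m\mathcal R_\ell(h)\ge F$. Conversely, given vectors with positive entries, let $h$ equal $O$ at $u_0$, $A^i$ at $2u_i$, $P^i$ on the rest of $B(2u_i)$, and $Z$ elsewhere. The separation properties above, together with $D(P,P)\le D(P,Q)$, give $m\mathcal R_\ell(h)=F$.

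For $D_f$, the function $F$ is convex and lower semicontinuous on a compact set. So it attains its minimum, and mixing a minimizer with the uniform vector approaches this value through positive vectors. The same conclusions hold for CE, which differs from KL by continuous entropy terms.

Every limit point of the vectors of a minimizing sequence therefore minimizes $F$. Being lost is an open condition, which gives the second claim.

For the last claim, fix $h$. For each $z\in\mathbb R^d$, choose a neighborhood that avoids all atoms other than $z$, and all balls around atoms that do not contain $z$. Let $(\chi_z)$ be a locally finite partition of unity subordinate to these neighborhoods, and let $\tilde h=\sum_z\chi_zh(z)$. This function is continuous and agrees with $h$ at the atoms. On the ball around an atom, its values are convex combinations of values of $h$ on that ball. Since $D$ is convex in its second argument, $\mathcal R_\ell(\tilde h)\le\mathcal R_\ell(h)$. Approximating the scores $\ln\tilde h$ uniformly on these balls approximates the risk. ∎

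We will use the following bound, valid at every point when $D=D_f$:

$$F_w\ge\min\{\tfrac12,\beta f(\tfrac12)\}\,w\zeta.\tag{5}$$

Indeed, if $1-O_0\ge\zeta/2$, then $-\ln O_0\ge\zeta/2$. Otherwise, merging the labels other than $0$ gives $D_f(O,Z)\ge\zeta f(1/2)$. For KL, and hence also for CE, (5) gives $F_w\ge\min\{1,\beta\}w\zeta/8$.

**Lemma 8 (Optimality conditions).** *Let $D=D_f$. Every minimizer of $F$ satisfies:*

*(i) $F_0+\beta M\operatorname{avg}D(A^i,P^i)\le M$ and $\operatorname{avg}(1/\varphi_i)\le M+1$;*

*(ii) $\varphi_i\ge(1-\theta_i)(1-\zeta)$ for every arm $i$;*

*(iii) $F_w+\operatorname{avg}(1-\theta_i-\varphi_i)\le\beta\bar\theta$, provided that $D=\mathrm{KL}$ and $\omega=0$.*

*Proof.* (i) Replace every vector $Q$ by $(1-t)Q+te_0$. Each penalty term is multiplied by at most $1-t$. At $t=0$, the clean loss of a label-$0$ example with predicted probability $q$ has derivative $1-1/q$. The other clean losses have derivative $1$ and total weight $M$.

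By minimality, the sum of all penalty terms and of the weighted quantities $1/q-1$ is at most $M$. Both claims follow, since $1/q-1\ge-\ln q\ge0$.

(ii) We may assume that $Z_0>0$. Consider the kernel that keeps label $i$ and replaces any other label by a draw from $Z$ conditioned on not being $i$. Apply it to $P^i$ and $A^i$. The kernel fixes $Z$, so no penalty increases, and $A^i_i$ is unchanged. The new value of $\varphi_i$ is $(1-\theta_i)Z_0/(1-Z_i)$. By minimality, this is at most $\varphi_i$.

(iii) Replace $O$ and $Z$ as in (i), so that $F_w$ is multiplied by at most $1-t$. To $P^i$ and $A^i$, apply the kernel that sends each label other than $i$ to $0$ with probability $t$. The divergences between $P^i$ and $A^i$ do not increase, and $A^i_i$ is unchanged.

In $\mathrm{KL}(P^i,Z)$, the term of label $i$ rises by $-\theta_i\ln(1-t)$. Let $\Sigma$ be the sum of the other terms. The log-sum inequality gives $\Sigma\ge(1-\theta_i)\ln(1-\theta_i)$. By joint convexity, the new sum is at most $(1-t)\Sigma+t(1-\theta_i)\ln(1-\theta_i)\le\Sigma$.

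Finally, $-\ln\varphi_i$ has derivative $-(1-\theta_i-\varphi_i)/\varphi_i\le-(1-\theta_i-\varphi_i)$ at $t=0$. Letting $t\to0$ and using minimality gives (iii). ∎

## C PROOF OF THEOREM 1(b)

Write $\Gamma=\Gamma_f(r,c)$. Use the star with $\omega=1$, $w=2/r$ and $M=\Gamma/(Kr)$, where $K\ge1$ is chosen below. Then $2/r\le m\le4/r$, and (4) gives $\mathcal R^*_\gamma\le r$.

Consider a minimizer of $F$. For arms with $\theta_i>0$, put $\delta_i=Z_i/\theta_i$. Keeping only the terms of label $i$,

$$D_f(P^i,Z)+D_f(Z,P^i)\ge\theta_i\,g(\delta_i).$$

Let $k_1=\min\{\frac12,\beta f(\frac12),\beta\}$. By (5), $\zeta=\sum_{i\ge1}Z_i$ and $nw\ge c/r$,

$$F_0\ge\frac{k_1}n\sum_{i:\theta_i>0}\theta_i\big[nw\delta_i+g(\delta_i)\big]\ge k_1\bar\theta\,\frac\Gamma r.$$

The last step also covers $\delta_i>1$, because then $c\delta_i\ge1\ge\Gamma$, and $\delta_i=0$, by taking limits.

Lemma 8(i) gives $F_0\le M$. Hence $\bar\theta\le1/(k_1K)$ and, by (5), $\zeta\le1/(k_1K)$. Take $K=8/k_1$. Then $\zeta\le1/4$, and at least half of the arms have $\theta_i\le1/4$. By Lemma 8(ii), these arms have $\varphi_i\ge9/16$, so they are lost. By Lemma 7, the distribution forces error $M/(2m)\ge\Gamma/(8K)$. ∎

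## D PROOFS OF THEOREMS 4(b) AND 5

**Proposition 9.** *Consider the star with $\omega=0$, $w\ge1$, $\Lambda:=\ln(nw)\ge K$ and $M=\Lambda/K$. For both forms of TRADES, the fraction of surviving arms at any minimizer of $F$ tends to $0$ as $K\to\infty$, uniformly in $n$, $w$ and $\beta>0$.*

*For the KL form and fixed $\eta>0$, the fraction of arms with $A^i_i\ge A^i_0$ also tends to $0$, uniformly in $n$, $w$ and $\beta\ge\eta$.*

*Proof.* All $o(1)$ terms are uniform in this sense. Note that $1\le M\le\Lambda$.

**Step 1: two estimates for both forms.** For any $T>0$, the inequality $\ln z\ge1-1/z$ gives

$$\mathrm{KL}(P^i,Z)\ge\theta_i\ln\frac{\theta_i}{Z_i}-\theta_i+Z_i\ge\theta_i\ln T-TZ_i.\tag{6}$$

Let $0<b\le\beta$ and $T=nw/(8\max\{1,b\})$. Multiply (6) by $b$ and average over the arms. The negative term is $\min\{1,b\}w\zeta/8$, which is at most $F_w$ by (5). Since $-\ln\varphi_i\ge\theta_i$, we obtain

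$$F_0\ge\bar\theta+b\bar\theta\big(\Lambda-\ln(8\max\{1,b\})\big).\tag{7}$$

This inequality does not depend on the value of $M$.

For $\theta,a\in(0,1)$, consider the competitor

$$O=e_0,\quad Z=\Big(1-\frac\theta w\Big)e_0+\frac\theta{nw}\sum_{i\ge1}e_i,\quad P^i=(1-\theta)e_0+\theta e_i,\quad A^i=(1-a)e_0+ae_i.\tag{8}$$

Take $\theta=1/K$ and $a=1-1/\Lambda$. The clean losses total at most $4/K$. The penalties satisfy

$$w\,\mathrm{CE}(O,Z)\le\tfrac2K,\quad\mathrm{CE}(P^i,A^i)\le\ln\Lambda,\quad\mathrm{CE}(P^i,Z)\le M+2,\quad\mathrm{CE}(A^i,P^i)\le\ln K.$$

Since $\ln\Lambda\le M+\ln K$, it follows that

$$\min F\le4/K+O(\beta M\ln K)=o(1)\,(1+\beta\Lambda).\tag{9}$$

From now on, fix a minimizer. If $\beta\le1$, then (7) with $b=\beta$ and (9) give $\bar\theta=o(1)$.

**Step 2: the KL form.** If $\beta>1$, use (7) with $b=\min\{\beta,e^{\Lambda/2}\}$. Since $F_0\le\Lambda/K$ by Lemma 8(i), we get $b\bar\theta=o(1)$.

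So for all $\beta\le e^{\Lambda/2}$ we have $(1+\beta)\bar\theta=o(1)$. Lemma 8(iii) then gives $\operatorname{avg}(1-\varphi_i)=o(1)$, and all but $o(1)$ of the arms are lost.

If $\beta>e^{\Lambda/2}$, then $\bar\theta\le e^{-\Lambda/2}$. A surviving arm has $\theta_i\ge\varphi_i$. By Cauchy–Schwarz and Lemma 8(i), the surviving fraction is at most

$$\operatorname{avg}\sqrt{\theta_i/\varphi_i}\le\sqrt{\bar\theta(M+1)}=o(1).$$

**Step 3: clean predictions in the KL form.** Lemma 8(i) gives $\operatorname{avg}\mathrm{KL}(A^i,P^i)\le1/\beta$.

Suppose first that $\eta\le\beta\le e^{\Lambda/2}$. If $A^i_0\le1/2$, data processing gives

$$\mathrm{KL}(A^i,P^i)\ge\frac12\ln\frac1{1-\varphi_i}-\ln2.$$

Since $\operatorname{avg}(1-\varphi_i)=o(1)$, Markov's inequality shows that only $o(1)$ of the arms have $A^i_0\le1/2$.

Now suppose that $\beta>e^{\Lambda/2}$. By Markov's inequality, all but $o(1)$ of the arms satisfy $\theta_i\le e^{-\Lambda/4}$, $\varphi_i\ge\Lambda^{-2}$ and $\mathrm{KL}(A^i,P^i)\le e^{-\Lambda/4}$. The standard bound $\mathrm{KL}(A,P)\ge\sum_j(\sqrt{A_j}-\sqrt{P_j})^2$ gives, for these arms,

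$$\sqrt{A^i_i}\le2e^{-\Lambda/8}<\Lambda^{-1}-e^{-\Lambda/8}\le\sqrt{A^i_0}.$$

**Step 4: an exchange inequality for the cross-entropy form.** Define

$$H_i=\sum_{j\ne i}P^i_j\ln\frac{1-\theta_i}{P^i_j}\ge0,\qquad x_i=\theta_i\ln_+\frac{n(w+1)Z_i}{\theta_i},$$

where $\ln_+=\max\{\ln,0\}$ and $x_i=0$ if $\theta_i=0$. We have $x_i\le nwZ_i$, because $\ln_+z\le z/e$. We also have $x_i\le\Lambda+2$.

In $P^i$ and $A^i$, merge all labels other than $i$ into label $0$. Set $O'=e_0$, $Z'_i=\theta_i/(n(w+1))$ for $i\ge1$, and $Z'_0=1-\bar\theta/(w+1)$. No clean loss increases, and $F_w$ becomes $-\beta w\ln Z'_0$. By Gibbs' inequality on the labels other than $i$:

- $\mathrm{CE}(A^i,P^i)$ does not increase;
- $\mathrm{CE}(P^i,A^i)$ falls by at least $H_i$;
- $\mathrm{CE}(P^i,Z)$ rises by at most $x_i-\ln Z'_0-H_i$.

So the maximum of the last two quantities also rises by at most $x_i-\ln Z'_0-H_i$. Since $-(w+1)\ln Z'_0\le2\bar\theta$, minimality gives

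$$F_w/\beta+\operatorname{avg}H_i\le2\bar\theta+\operatorname{avg}x_i.\tag{10}$$

**Step 5: conclusion for the cross-entropy form.** Let $j^*$ maximize $Z_j$, and let $I=\{1,\dots,n\}\setminus\{j^*\}$. Since $\mathrm{CE}(O,Z)\ge-\ln Z_{j^*}\ge1-Z_{j^*}$,

$$F_w\ge\beta w\sum_{i\in I}Z_i.\tag{11}$$

We claim that $j^*\ne0$ implies $n\ge e^{\Lambda/2}$ for large $K$. In that case $Z_0\le1/2$, so

$$F_w\ge w\min_{0<q\le1}\big[-\ln q+\beta q\ln2\big]\ge w\ln(1+\beta\ln2).$$

If $\beta\le1$, this is at least $\beta w/2$, while (10) gives $F_w\le\beta(\Lambda+4)$.

If $\beta>1$, set all vectors equal to $(1-s)e_0+\frac sn\sum_{i\ge1}e_i$ with $s=(\beta e^\Lambda)^{-2}$. The entropy of this vector is at most $s(1+\ln\frac ns)$. Also $\ln\frac ns\le3\Lambda+2\ln\beta$ and $m\le3e^\Lambda$. Therefore $F_w\le\min F=O(\Lambda(\Lambda+\ln\beta))$.

In both cases $w=O(\Lambda^2)$. Since $nw=e^\Lambda$, the claim follows.

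For $\beta>1$, (11) and (6) with $T=nw$ give $F\ge\frac{\beta\Lambda}n\sum_{i\in I}\theta_i$. By (9) and the claim, $\bar\theta=o(1)$. By Step 1, this now holds for every $\beta$. Substituting (11) and the two bounds on $x_i$ into (10) gives

$$\operatorname{avg}H_i\le2\bar\theta+\mathbb 1_{j^*\ne0}\,\frac{\Lambda+2}n=o(1).$$

A surviving arm has $P^i_j\le\theta_i$ for all $j$. So it has either $\theta_i>1/3$ or $H_i\ge\frac23\ln2$. By Markov's inequality, the surviving fraction is $o(1)$. ∎

**Proof of Theorem 4(b).** Fix $K$ such that at most half of the arms survive in Proposition 9. Take $w=1/r$, so that $\Lambda=\ln\frac{c-1}r\ge\frac12\ln\frac cr$.

If $\Lambda\ge K$, use the star. It has $\mathcal R^*_\gamma\le r$ by (4). For every $\beta$, it forces error

$$\frac M{2m}\ge\frac{rM}{2(2+rM)}\ge\frac16\min\Big\{1,\frac{r\Lambda}K\Big\}.$$

If $\Lambda<K$, use a single point carrying two labels with probabilities $1-r$ and $r$. Then $\mathcal R^*_\gamma=r\ge r\ln(c/r)/(2K)$. ∎

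**Proof of Theorem 5.** Fix $K$ such that both fractions in Proposition 9 are at most $\eta/2$. Take $w=1$, so that $M=\ln(c-1)/K$ and $m=M+2$. If $r\ln c$ is large enough in terms of $\eta$, then $M\ge\max\{1/r,4/\eta\}$.

By (4), $\mathcal R^*_\gamma\le r$. By Lemma 7, the distribution forces error $(1-\frac\eta2)\frac M{M+2}\ge1-\eta$. The condition $A^i_i<A^i_0$ is also open, so the same argument applies to the clean error. ∎

## E PROOF OF THEOREM 6

Write $L=\ln(c/r)$, and let $\mathrm{kl}(a,q)$ be the divergence between Bernoulli distributions with means $a$ and $q$. Constants may depend on $\beta$.

### E.1 Upper Bound

We apply (2) with a move that transfers at most mass $t$ at each point. For $t\in(0,1/2]$, let

$$\mu=\frac{2t}{1+t},\qquad z_0=\frac{1-t}2,\qquad T(z)=\begin{cases}z+t,&z\le z_0,\\ z+\mu(1-z),&z\ge z_0.\end{cases}$$

The map $T$ is increasing, concave and $1$-Lipschitz. Let $\tilde h(x)=(1-\alpha)h(x)+\alpha e_{\psi(x)}$, where $\alpha=\alpha(x)\in[0,\mu]$ is chosen so that coordinate $\psi(x)$ is transformed by $T$. Let $h'=(1-r)\tilde h+r\upsilon$, where $\upsilon$ is the uniform vector. Passing from $\tilde h$ to $h'$ increases no penalty and raises each clean loss by at most $U=2r$.

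*Good examples.* Let $A=h(x)$ and $Q=h(x')$ with $x'\in B(x)$, and put $a=A_y$ and $q=Q_y$. By the chain rule,

$$\mathrm{KL}(A,Q)=\mathrm{kl}(a,q)+(1-a)\Delta,$$

where $\Delta$ is the divergence between $A$ and $Q$ conditioned on the label not being $y$. Passing to $\tilde h$ leaves $\Delta$ unchanged. Moreover,

$$\mathrm{kl}(a,q)=\int_a^q\frac{z-a}{z(1-z)}\,dz,\qquad\mathrm{kl}(Ta,Tq)=\int_a^q\frac{(Tz-Ta)\,T'(z)}{Tz\,(1-Tz)}\,dz.$$

The ratio of the second integrand to the first lies in $[0,1]$. For $z\le z_0$, this holds because $Tz(1-Tz)\ge z(1-z)$. For $z>z_0$, the ratio equals $\frac{Tz-Ta}{z-a}\cdot\frac z{Tz}$, which is even at most $1-\mu$ when $a\ge z_0$. Hence the supremum $S$ does not increase. The clean loss falls by $\ln(Ta/a)\ge0$.

Now suppose that the example is fragile. If $a\le1/2$, then $Ta/a\ge1+\mu$, so the loss falls by at least $\ln(1+\mu)$.

If $a>1/2$, then $S\ge\tau:=\mathrm{kl}(a,1/2)$, and we claim that the new supremum is at most $S-\mu\tau$. When $q\ge z_0$, both terms of the chain rule are multiplied by at most $1-\mu$. When $q<z_0$, the part of the integral between $1/2$ and $a$ equals $\tau$ and is multiplied by at most $1-\mu$. This proves the claim.

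Put $s=2a-1$. Then $\frac{1-a}a\ge(1-s)^2$, and $\tau\ge s^2/2$ by Pinsker's inequality. So the loss falls by at least

$$\ln\Big(1+\mu\frac{1-a}a\Big)+\beta\mu\tau\ge\ln(1+\mu)\Big[(1-s)^2+\frac{\beta s^2}2\Big]\ge\ln(1+\mu)\frac\beta{\beta+2}.$$

Since $\ln(1+\mu)\ge\frac{2\mu}{2+\mu}=\frac{2t}{1+2t}$, we may take $k=\frac{2t}{1+2t}\cdot\frac\beta{\beta+2}$.

*Bad examples.* Put $\nu=\mu/(1-\mu)\le4t$. Passing to $\tilde h$ raises the clean loss by at most $-\ln(1-\mu)\le\nu$.

Let $A'=h'(x)$, $Q'=h'(x')$, $\bar A=(1-r)A+r\upsilon$ and $\bar Q=(1-r)Q+r\upsilon$. Since $Q'\ge(1-\mu)\bar Q$ coordinatewise,

$$\mathrm{KL}(\bar A,Q')\le\mathrm{KL}(A,Q)+\nu.$$

By convexity in the first argument,

$$\mathrm{KL}(A',Q')-\mathrm{KL}(\bar A,Q')\le\sum_j(A'_j-\bar A_j)\ln\frac{A'_j}{Q'_j}.$$

For $j=\psi(x)$, we have $0\le A'_j-\bar A_j\le t$ and $Q'_j\ge r/c$, so the term is at most $tL$. For the other labels, $0\le\bar A_j-A'_j\le\nu A'_j$, so the term is at most $\nu Q'_j$. We may therefore take $V=\beta tL+4(1+2\beta)t$.

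Inequality (2) now gives

$$\mathcal W_\ell(r,c)\le(1+2t)\frac{\beta+2}2\,rL+O(r/t).$$

Taking $t=L^{-1/2}$ proves the upper bound.

### E.2 Lower Bound

Fix $\kappa\in(0,\kappa_\beta)$. Use the star with

$$\omega=0,\qquad M=\kappa L,\qquad w=\sqrt L+\frac1{rL}+\max\Big\{\frac1r-M,0\Big\}.$$

Then $w\to\infty$, $\ln(nw)=(1+o(1))L$ and $1/r\le m\le(1+o(1))\max\{M,1/r\}$. In particular, $\mathcal R^*_\gamma\le r$. Define

$$J(\theta)=\beta\theta+\kappa\min_a\big[-\ln a+\beta\,\mathrm{kl}(a,\theta)\big].$$

This function is convex on $[0,1]$ and finite on $(0,1]$, and $J(0)=\infty$.

At $\theta=1/2$, the inner minimum is attained at $a_\beta$. With $a=a_\beta$ held fixed, the derivative in $\theta$ at $1/2$ is $\beta(1-\kappa/\kappa_\beta)>0$. So $J(\theta)<J(1/2)$ for some $\theta<1/2$. By convexity and continuity, there are $\theta^*<1/2$ and $\sigma>0$ such that $J\ge\inf J+\sigma$ on $[\theta^*,1]$.

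Inequality (7) with $b=\beta$, together with data processing for $\mathrm{KL}(A^i,P^i)$, gives

$$F\ge L\big(\operatorname{avg}J(\theta_i)-o(1)\big).$$

The competitor (8), with fixed $\theta\in(0,1)$ and the minimizing $a\in(0,1)$, has $F\le L(J(\theta)+o(1))$. So every minimizer of $F$ satisfies $\operatorname{avg}J(\theta_i)\le\inf J+o(1)$. Hence all but $o(1)$ of its arms have $\theta_i<\theta^*$.

By Lemma 8(iii), $F_w\le\beta$, so (5) gives $\zeta=O(1/w)\to0$. By Lemma 8(ii), the arms with $\theta_i<\theta^*$ have $\varphi_i\ge(1-\theta^*)(1-\zeta)>1/2$, so they are lost. By Lemma 7, the distribution forces error

$$(1-o(1))\frac Mm\ge(1-o(1))\min\{1,\kappa rL\}.$$

Letting $\kappa$ increase to $\kappa_\beta$ completes the proof. ∎
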